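# Recovering observables from their uncertainties: variance laws and optimal uncertainty relations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance laws and optimal uncertainty relations are usually computed from given observables. We ask whether they determine those observables. For one observable on $\mathbb C^d$ and random states induced by an environment of dimension $K\geqslant8(d-1)^3$, the law of the variance determines the spectrum up to a shift and a sign, with no genericity assumption. For pure states ($K=1$) this fails in dimension $49$ and in infinitely many other dimensions. For two observables in dimension $d\geqslant3$, much less than the law is needed. Almost every pair $(A,B)$ is determined among all pairs on $\mathbb C^d$, up to signs, shifts and one unitary or antiunitary conjugation, by the optimal lower bounds on $\operatorname{Var}(A)+s\operatorname{Var}(B)$ for any infinite set of weights $s>0$. It is therefore determined by its uncertainty region, and by the joint law of its two standard deviations for any $K$. In the same dimensions, almost no pair is determined by the joint law of its expectation values.

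## 1 Introduction

The uncertainty of an observable $A\in\mathrm{Herm}(\mathbb C^d)$ in a state $\rho$ is measured by $\operatorname{Var}_\rho(A)=\langle A^2\rangle_\rho-\langle A\rangle_\rho^2$ or by its square root $\Delta_\rho(A)$. Three objects describe how it varies with the state:

$$
\text{the law of }\operatorname{Var}_\rho(A),\qquad
\mathcal U_{A,B}=\{(\Delta_\rho(A),\Delta_\rho(B))\},\qquad
c_{A,B}(s)=\min_\rho\,[\operatorname{Var}_\rho(A)+s\operatorname{Var}_\rho(B)].
$$

In the first, $\rho$ is random. The second is the uncertainty region, in which $\rho$ ranges over all states [2, 3]. The third, for $s>0$, lists the optimal state-independent uncertainty relations that are linear in the variances [4].

Zhang [1] shows that the expectation value in an induced random state has a spline density whose knots are the eigenvalues of $A$. The spectrum can therefore be read off from that law. The same paper computes the variance law of a qutrit observable and the joint uncertainty law of two qubit observables. These formulas raise an inverse question: *can the observables also be read off from their uncertainties?*

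Some information is always lost. We call two observables, or two pairs of observables, **equivalent** if they are related by

$$
A'=\pm UAU^{-1}+\lambda\mathbb 1,\qquad B'=\pm UBU^{-1}+\lambda'\mathbb 1,
$$

with independent signs, real $\lambda,\lambda'$, and a single unitary or antiunitary $U$. The three objects above depend only on the equivalence class. We show in two settings that nothing else is lost, using the reductions in Table 1.

| Reduction | Statement | Consequences |
|---|---|---|
| Fourier modulus | the variance law carries the same information as the modulus of the Fourier transform of the spline (Lemma 2.1) | uniqueness for large $K$ (Thm 3.1); failure for $K=1$ (Thm 3.2) |
| Critical value | $c_{A,B}(s)$ is a critical value on the complexified space of pure states (Lemma 2.2) | recovery of generic pairs for $d\geqslant3$ (Thm 4.1) |

*Table 1. The two reductions.*

### 1.1 Main results

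We write $\mu_{d,K}$ for the distribution of the partial trace over $\mathbb C^K$ of a Haar-random unit vector in $\mathbb C^d\otimes\mathbb C^K$.

1. *One observable* (Section 3). If $K\geqslant8(d-1)^3$, two observables on $\mathbb C^d$ with the same variance law under $\mu_{d,K}$ are equivalent. If both have at most $\ell\geqslant 2$ distinct eigenvalues, $K\geqslant8(\ell-1)^3$ suffices (Theorem 3.1). Some condition on $K$ is necessary: the simple spectra $\{-25,\dots,25\}\setminus\{0,7\}$ and $\{-25,\dots,25\}\setminus\{-5,5\}$ have the same variance law for $K=1$ (Theorem 3.2).

2. *Two observables* (Section 4). Let $d\geqslant3$. For Lebesgue-almost every $(A,B)$, each pair $(A',B')$ on $\mathbb C^d$ with $c_{A',B'}(s)=c_{A,B}(s)$ for infinitely many $s>0$ is equivalent to $(A,B)$ (Theorem 4.1). Equality of the uncertainty regions, or of the joint uncertainty laws for one value of $K$, gives the same conclusion (Corollary 4.2). Equality of the joint laws of the expectation values does not, even if it holds for all $K$ (Proposition 4.3).

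Thus expectation values are at least as informative as uncertainties for one observable, while for a generic pair in dimension $d\geqslant3$ only the uncertainties identify it.

### 1.2 Relation to previous work

The *Fourier-modulus reduction* is known in Bayesian statistics. By the Dirichlet mechanism of [1], $\operatorname{Var}_\rho(A)$ is the variance of a Dirichlet process whose parameter has mass $K$ at each eigenvalue. Cifarelli and Melilli [5] studied this random variance. Epifani, Guglielmi and Melilli [6] related it to the squared difference of two independent means. They also discuss the correspondence between its law and the parameter, so the one-observable question has been raised in that language. Lemma 2.1 is a form of their result.

The reduction leads to phase retrieval for splines, for which Beinert and Plonka [7] prove that almost all splines can be recovered. Theorem 3.1 covers every spectrum, including degenerate ones and those with coinciding gaps. Its proof borrows three ideas:

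- the Wronskian count of Hermite–Padé approximation [8];
- the use of a Hermitian metric to compare filtrations on a tensor product [9];
- the recovery of a measure from its triple correlation [10].

Theorem 3.2 rests on the usual mechanism for homometric measures, the reflection of one convolution factor [11]. The point there is to arrange that both measures are single B-splines.

Work on *uncertainty relations* [2, 3, 4, 12] treats the direct problem. In particular, Szymański and Życzkowski [12] obtain the optimal bound from a system of polynomial equations, which is the content of Lemma 2.2. We know of no earlier treatment of the inverse problem for pairs. Our proof uses two familiar devices. One is that generic data force a competing configuration to be generic, as in unlabelled distance geometry [13]. The other is that principal minors determine a generic matrix up to diagonal similarity and transposition [14]. The ambiguity in Proposition 4.3 is classical [15].

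| Result | Status | Closest prior work |
|---|---|---|
| Lemmas 2.1, 2.2 (reductions) | Known; proofs included | [5, 6], [4, 12] |
| Theorem 3.1 (large environments) | New | [6, 7] |
| Theorem 3.2 (pure states) | New examples; known mechanism | [11] |
| Theorem 4.1, Corollary 4.2 (generic pairs) | New | direct problem in [1, 2, 3, 4, 12] |
| Proposition 4.3 (expectation values) | Known; proof included | [15] |

*Table 2. Status of the results, to the best of our knowledge.*

Section 2 proves the two reductions. Sections 3 and 4 treat one and two observables and can be read independently. Section 5 lists what remains open, and the appendix contains an elementary lemma on gaps.

## 2 Ensembles and the two reductions

### 2.1 The variance law is a Fourier modulus

Let $d\geqslant2$, $\rho\sim\mu_{d,K}$ and $N=dK$. Let $A$ have distinct eigenvalues $\alpha_1,\dots,\alpha_p$ with multiplicities $m_1,\dots,m_p$. Integrating around the spectrum, put

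$$
h_A(t)=\frac1{2\pi\mathrm i}\oint\frac{e^{tu}\,\mathrm du}{\det(u-A)^K}=\sum_{i=1}^pf_i(t).\tag{2.1}
$$

The residue $f_i(t)$ is $e^{\alpha_it}$ times a polynomial of degree $Km_i-1$.

The variable $\langle A\rangle_\rho$ is a uniformly random convex combination of the $N$ eigenvalues of $A\otimes\mathbb 1_K$ [1, Theorem 3.3], and $h_A(t)$ is the divided difference of $u\mapsto e^{tu}$ at these points. The Hermite–Genocchi formula therefore gives

$$
h_A(t)=\frac{t^{N-1}}{(N-1)!}\,\mathbb E\big[e^{t\langle A\rangle_\rho}\big].\tag{2.2}
$$

**Lemma 2.1** ([5, 6]). *Let $A,A'\in\mathrm{Herm}(\mathbb C^d)$. The variables $\operatorname{Var}_\rho(A)$ and $\operatorname{Var}_\rho(A')$ have the same law if and only if*

$$
h_A(t)h_A(-t)=h_{A'}(t)h_{A'}(-t)\quad\text{for all }t.\tag{2.3}
$$

*Proof.* Regard $\tilde A=A\otimes\mathbb 1_K$ as a symmetric operator on $\mathbb R^{2N}$. Write two independent uniform unit vectors as $\cos\vartheta\,e\pm\sin\vartheta\,f$, with $e,f$ orthonormal and $0<\vartheta<\pi/2$. By orthogonal invariance, the frame $(e,f)$ is uniform and independent of $\vartheta$. The difference of the two expectation values is $2\sin(2\vartheta)\,(f,\tilde Ae)$.

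The component of $\tilde Ae$ orthogonal to $e$ has length $\Delta_e(\tilde A)$. Hence, for an independent copy $\tau$ of $\rho$,

$$
\langle A\rangle_\rho-\langle A\rangle_\tau\overset{\mathrm d}{=}2\Delta_\rho(A)\,\xi,
$$

where $\xi$ is independent of $\rho$, bounded, symmetric and not zero, with a law depending only on $N$. So the moments of $\operatorname{Var}_\rho(A)$ and those of the difference determine each other. Both variables are bounded, and (2.2) completes the proof. ∎

### 2.2 The optimal bound is a critical value

The complexified space of pure states is

$$
\mathcal M=\{\rho\in M_d(\mathbb C):\rho^2=\rho,\ \operatorname{Tr}\rho=1\}=\{\psi\phi^{\mathsf T}:\phi^{\mathsf T}\psi=1\}.
$$

It is a connected complex manifold of dimension $2d-2$. For complex matrices $A,B$ and $\rho\in\mathcal M$ we write

$$
u=\operatorname{Tr}(\rho A),\qquad v=\operatorname{Tr}(\rho B),\qquad V_A(\rho)=\operatorname{Tr}(\rho A^2)-u^2,\qquad V_B(\rho)=\operatorname{Tr}(\rho B^2)-v^2.
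$$

**Lemma 2.2.** *A point $\rho\in\mathcal M$ is critical for $V_A+sV_B$ if and only if it commutes with $G=(A-u)^2+s(B-v)^2$. In that case $G\rho=\rho G=c\rho$, where $c=V_A(\rho)+sV_B(\rho)$.*

*If $A,B$ are Hermitian and $s>0$, then $c_{A,B}(s)$ is the value at a Hermitian critical point. It is also the essential infimum of $\operatorname{Var}_\rho(A)+s\operatorname{Var}_\rho(B)$ under every $\mu_{d,K}$.*

*Proof.* The tangent vectors at $\rho$ are the commutators $[X,\rho]$, and the derivative along such a vector is $\operatorname{Tr}(X[\rho,G])$. If $[\rho,G]=0$, then $G\rho=\rho G\rho=\operatorname{Tr}(\rho G)\rho$.

The variance is concave in the state, so the minimum is attained at a pure state. Varying that state unitarily gives $[\rho,G]=0$. Finally, every pure state lies in the support of $\mu_{d,K}$. ∎

## 3 One observable: the variance law

### 3.1 Large environments: the spectrum is determined

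**Theorem 3.1.** *Let $A,A'\in\mathrm{Herm}(\mathbb C^d)$ each have at most $\ell$ distinct eigenvalues, where $\ell\geqslant2$, and let $K\geqslant8(\ell-1)^3$. If $\operatorname{Var}_\rho(A)$ and $\operatorname{Var}_\rho(A')$ have the same law for $\rho\sim\mu_{d,K}$, then $A$ and $A'$ are equivalent.*

Equation (2.3) is one linear relation among the products of the residues in (2.1). We show that, for large $K$, the space of all such relations is invariant under an operator that does not depend on $K$.

*Proof.* **Step 1: The space of relations.** Let $\mathcal V_A=\mathbb C^p\otimes\mathbb C^p$, with its standard orthonormal basis. Put $\omega=\sum_i\sqrt{m_i/d}\;e_i$ and $\Omega_A=\omega\otimes\omega$. Define three Hermitian operators by

$$
H(e_i\otimes e_j)=(\alpha_i-\alpha_j)\,e_i\otimes e_j,\qquad Y(e_i\otimes e_j)=(m_i+m_j)\,e_i\otimes e_j,
$$

$$
X=|\omega\rangle\langle\omega|\otimes\mathbb 1+\mathbb 1\otimes|\omega\rangle\langle\omega|,
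$$

and a linear map into the entire functions by

$$
T(e_i\otimes e_j)=\frac d{\sqrt{m_im_j}}\,f_i(t)f_j(-t).
$$

Do the same for $A'$, and use the same letters for the resulting maps on $\mathcal V=\mathcal V_A\oplus\mathcal V_{A'}$. Let $\mathcal W=\ker T$, let $Q$ be the orthogonal projection onto $\mathcal W^\perp$, and let $n=\operatorname{rank}Q=\dim T\mathcal V$. Distinct exponentials are linearly independent over the polynomials. Hence $\mathcal W$ is $H$-invariant and $Q$ commutes with $H$.

The eigenvalues of $X$ lie in $\{0,1,2\}$. Thus $X=P_1+P_2$, where $P_1$ projects onto the range of $X$ and $P_2$ onto $\operatorname{span}\{\Omega_A,\Omega_{A'}\}$. Put $n_k=\operatorname{rank}(QP_k)=\dim T(P_k\mathcal V)$. By Lemma 2.1,

$$
T\Omega_A=h_A(t)h_A(-t)=T\Omega_{A'}\neq0 .
$$

So $\Omega_A-\Omega_{A'}\in\mathcal W$. Since $\operatorname{rank}X\leqslant2(2\ell-1)$ and $\dim\ker X\leqslant2(\ell-1)^2$, we obtain

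$$
n_2=1,\qquad n_1\leqslant4\ell-3,\qquad 0\leqslant n-n_1\leqslant2(\ell-1)^2.\tag{3.1}
$$

**Step 2: A trace inequality.** The diagonal part of $X$ is $Y/d$. Its off-diagonal entries join only basis vectors with different eigenvalues of $H$. As $Q$ commutes with $H$, it follows that $\operatorname{Tr}(QY)=d\operatorname{Tr}(QX)$. Also $\operatorname{Tr}(QP_k)\leqslant n_k$, because $P_kQP_k$ has rank $n_k$ and eigenvalues in $[0,1]$.

Write $Q=CC^\dagger$ with an isometry $C:\mathbb C^n\to\mathcal V$. For a set $S$ of $n$ basis vectors, let $C_S$ be the corresponding square submatrix of $C$, and let $y(S)$ be the sum of their $Y$-eigenvalues. By the Cauchy–Binet formula,

$$
\det(C^\dagger e^{\varepsilon Y}C)=\sum_Se^{\varepsilon y(S)}|\det C_S|^2 .
$$

The value and the derivative at $\varepsilon=0$ show that $\operatorname{Tr}(QY)$ is an average of the numbers $y(S)$ over sets with $\det C_S\neq0$. Fix such a set with $y:=y(S)\leqslant\operatorname{Tr}(QY)$. Then $T(S)$ is a basis of $T\mathcal V$, and

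$$
y\leqslant d\,[\operatorname{Tr}(QP_1)+\operatorname{Tr}(QP_2)]\leqslant d\,(n_1+1).\tag{3.2}
$$

**Step 3: The Wronskian forces equality.** The Wronskian of the basis $T(S)$ is an exponential times a nonzero polynomial of degree at most $Ky-2n$. We bound its order of vanishing at $0$ from below.

Let $\nu_0<\dots<\nu_{n-1}$ be the orders of vanishing at $0$ of the nonzero functions in $T\mathcal V$. The Wronskian vanishes to order at least $\sum_i(\nu_i-i)$, and the numbers $\nu_i-i$ are nonnegative and nondecreasing.

The space $T(P_1\mathcal V)$ is spanned by multiples of $h_A(\pm t)$ and $h_{A'}(\pm t)$ by entire functions. By (2.2), this gives $\nu_{n-n_1}\geqslant N-1$. The function $T\Omega_A$ gives $\nu_{n-1}\geqslant2N-2$. Keeping only the last $n_1$ terms of the sum, we find

$$
(n_1-1)(N-1-n+n_1)+(2N-1-n)\leqslant Ky-2n .
$$

With $N=dK$ and (3.1), this becomes

$$
K\,[\,d(n_1+1)-y\,]\leqslant(n-n_1)(n_1-2)<8(\ell-1)^3\leqslant K .
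$$

The bracket is a nonnegative integer by (3.2), so it is zero.

**Step 4: The relations are invariant under $X$.** Equality in (3.2) means that $P_kQP_k$ is a projection for $k=1,2$. Then

$$
P_kQ(\mathbb 1-P_k)QP_k=P_kQP_k-(P_kQP_k)^2=0,
$$

so $(\mathbb 1-P_k)QP_k=0$ and $Q$ commutes with $P_k$. Thus $\mathcal W$ is invariant under $P_2$, $X$ and $H$.

For real $x,x'$, put $Z=e^{\mathrm ixH}Xe^{\mathrm ix'H}$. The vector

$$
P_2Z(\Omega_A-\Omega_{A'})=\langle\Omega_A,Z\Omega_A\rangle\,\Omega_A-\langle\Omega_{A'},Z\Omega_{A'}\rangle\,\Omega_{A'}
$$

lies in $\mathcal W$. Applying $T$ gives $\langle\Omega_A,Z\Omega_A\rangle=\langle\Omega_{A'},Z\Omega_{A'}\rangle$.

**Step 5: Recovery of the spectrum.** Let $\varphi_A(x)=\frac1d\operatorname{Tr}e^{\mathrm ixA}$. The definitions give

$$
\langle\Omega_A,Z\Omega_A\rangle=2\operatorname{Re}b_A(x,x'),\qquad b_A(x,x')=\varphi_A(x)\varphi_A(x')\overline{\varphi_A(x+x')} .
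$$

The number $b_A$ is the Bargmann invariant of three states on the orbit of $\omega$ under $\operatorname{diag}(e^{\mathrm ix\alpha_i})$.

Step 4 shows that $\operatorname{Re}b_A=\operatorname{Re}b_{A'}$. Setting $x'=0$ gives $|\varphi_A|=|\varphi_{A'}|$, hence $|b_A|=|b_{A'}|$. So $(\operatorname{Im}b_A)^2=(\operatorname{Im}b_{A'})^2$, and by analyticity either $b_{A'}\equiv b_A$ or $b_{A'}\equiv\overline{b_A}$. After replacing $A$ by $-A$ if necessary, the first holds.

Near $0$, the quotient $\chi=\varphi_{A'}/\varphi_A$ is then smooth and unimodular, and $\chi(x+x')=\chi(x)\chi(x')$. Hence $\chi(x)=e^{\mathrm i\lambda x}$ for some real $\lambda$. So $A'$ and $A+\lambda\mathbb 1$ have the same eigenvalues, with multiplicities. ∎

Taking $\ell=d$ covers all observables once $K\geqslant8(d-1)^3$. For Hilbert–Schmidt states ($K=d$), the theorem applies to observables with at most $\ell$ distinct eigenvalues as soon as $d\geqslant8(\ell-1)^3$.

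### 3.2 Pure states: two spectra with one law

**Theorem 3.2.** *Let $\alpha,\beta\geqslant2$ and $\sigma\geqslant1$ be integers with $\alpha^2+\beta^2=\sigma^2+1$. Put $J=\alpha\beta$ and $d=2J-1$. Let $A$ and $A'$ have the simple spectra*

$$
\{-J,\dots,J\}\setminus\{0,\sigma\}\qquad\text{and}\qquad\{-J,\dots,J\}\setminus\{-\alpha,\beta\}.
$$

*Then $A$ and $A'$ are inequivalent and have the same variance law under $\mu_{d,1}$.*

*Proof.* Since $J^2-\sigma^2=(\alpha^2-1)(\beta^2-1)>0$, both spectra have $d$ elements and extremes $\pm J$. An equivalence would therefore have no shift. But $0$ belongs to only one of the spectra, so there is none.

Write $S=\sinh(t/2)$ and $C=\cosh(t/2)$. For the full progression $\{-J,\dots,J\}$ and $K=1$, the function (2.1) is $(2S)^{2J}/(2J)!$. Deleting an eigenvalue $k$ applies $\partial_t-k$ to it, and

$$
(\partial_t-k_1)(\partial_t-k_2)S^{2J}=\tfrac J2S^{2J-2}\Big[(2J-1)C^2-2(k_1+k_2)CS+\big(1+\tfrac{2k_1k_2}J\big)S^2\Big].
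$$

For $A$ and $A'$ the brackets are

$$
g=(2J-1)C^2-2\sigma CS+S^2,\qquad \tilde g=(2J-1)C^2-2(\beta-\alpha)CS-S^2 .
$$

Consequently

$$
g(t)g(-t)-\tilde g(t)\tilde g(-t)=4C^2S^2\big[2J-1-\sigma^2+(\beta-\alpha)^2\big]=0,
$$

and Lemma 2.1 applies. ∎

**Example 3.3.** The triple $(\alpha,\beta,\sigma)=(5,5,7)$ gives $d=49$, with $g=(7C-S)^2$ and $\tilde g=(7C-S)(7C+S)$. Here $A'$ has a symmetric spectrum and $A$ does not. The triples $(2r,2r^2-1,2r^2)$ with $r\geqslant2$ give infinitely many further dimensions.

## 4 Two observables: the optimal uncertainty relation

### 4.1 Generic pairs

In this section $d\geqslant3$. After shifts we may take $A$ and $B$ traceless. A unitary conjugation then brings the pair to a **normal form**

$$
A=\operatorname{diag}(a_1,\dots,a_d),\qquad B=D+O,
$$

where $D=\operatorname{diag}(D_1,\dots,D_d)$, the matrix $O$ has zero diagonal, and $O_{1j}\geqslant0$. A normal form has $d^2-1$ real coordinates: $d-1$ for $a$, $d-1$ for $D$, and $(d-1)^2$ for $O$. We call the pair **generic** if these coordinates are algebraically independent over $\mathbb Q$.

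Almost every pair is generic. Indeed, the other normal forms lie in countably many hypersurfaces. Conjugation by $\mathrm{SU}(d)$ is a smooth map from $\mathrm{SU}(d)\times\mathbb R^{d^2-1}$ onto the space of traceless pairs, which has the same dimension, so it sends null sets to null sets.

Genericity does not depend on the chosen normal form, and it is preserved by equivalence and by exchanging $A$ and $B$. To see this, note that the traces of words in $A,B$ are polynomials in the coordinates. Conversely, suppose that the $a_j$ are distinct and all $O_{1j}$, $j\geqslant 2$, are nonzero. The matrix units $E_{jj}$ are then polynomials in $A$, and

$$
D_j=\operatorname{Tr}(E_{jj}B),\qquad O_{1j}^2=\operatorname{Tr}(E_{11}BE_{jj}B),\qquad O_{1j}O_{jk}O_{k1}=\operatorname{Tr}(E_{11}BE_{jj}BE_{kk}B).
$$

So the coordinates are algebraic over the traces of words. A traceless pair is therefore generic exactly when these traces generate a field of transcendence degree $d^2-1$.

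**Theorem 4.1.** *Let $d\geqslant3$, let $(A,B)$ be generic, and let $(A',B')$ be any pair in $\mathrm{Herm}(\mathbb C^d)$. If $c_{A',B'}(s)=c_{A,B}(s)$ for infinitely many $s>0$, then the two pairs are equivalent.*

The proof occupies Sections 4.2–4.4. Some restriction on $(A,B)$ is needed, since $c_{A,B}\equiv0$ whenever $A$ and $B$ share an eigenvector.

**Corollary 4.2.** *Let $d\geqslant3$ and let $(A,B)$ be generic. Suppose that a pair $(A',B')$ on $\mathbb C^d$ has the same uncertainty region, or the same joint law of standard deviations under $\mu_{d,K}$ for some $K\geqslant1$. Then it is equivalent to $(A,B)$.*

*Proof.* The region determines $c_{A,B}$ by definition, and the law determines it by Lemma 2.2. ∎

**Proposition 4.3** (cf. [15]). *Let $d\geqslant3$ and let $(A,B)$ be generic. Arbitrarily close to it there are inequivalent pairs with the same joint law of expectation values under every $\mu_{d,K}$.*

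*Proof.* Apply (2.1) and (2.2) to $xA+yB$. They show that the joint law depends only on the polynomial $\det(\lambda-xA-yB)$. For traceless pairs this polynomial has $\binom{d+2}2-3$ free coefficients.

The map from normal forms to these coefficients is polynomial over $\mathbb Q$. Its rank at a generic point is therefore maximal, and so locally constant. The fibre through that point is locally a manifold of dimension at least

$$
d^2-1-\tbinom{d+2}2+3=\tfrac12(d-1)(d-2)>0 .
$$

Only finitely many normal forms are equivalent to $(A,B)$. ∎

### 4.2 Base points

Fix a generic pair in normal form. Let $\mathbb F\subset\mathbb C$ be the algebraic closure of the field generated by the entries of $O$. Then $D_1,\dots,D_{d-1}$ are algebraically independent over $\mathbb F$.

An eigenvalue of $(A-u)^2$ is simple or double. It is double, with eigenvectors $e_j,e_k$, only if $u=\frac12(a_j+a_k)$. By Lemma 2.2, the critical points of $V_A$ on $\mathcal M$ are therefore the $E_{ii}$, where $V_A=0$, and the points

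$$
\rho_{jk}(z)=\tfrac12(e_j+ze_k)(e_j+z^{-1}e_k)^{\mathsf T},\qquad j<k,\quad z\in\mathbb C^*,
$$

where $V_A=\frac14(a_j-a_k)^2$.

Put $b=|O_{jk}|^2$ and $\Gamma_{jk}=(O^2)_{jk}O_{kj}=\sqrt b\,(p-\mathrm iq)$ with $p,q$ real. Substituting $O_{jk}z=\sqrt b\,e^{\mathrm i\theta}$, with $\theta$ complex, gives

$$
V_B(\rho_{jk}(z))=\tfrac14(D_j-D_k)^2+\tfrac12\big[(O^2)_{jj}+(O^2)_{kk}\big]+p\cos\theta+q\sin\theta-b\cos^2\theta .\tag{4.1}
$$

Let $\mathcal C_{jk}$ be the set of critical values of this function of $z$. The **base points** are the $E_{ii}$ and the points $\rho_{jk}(z)$ with $z$ critical for (4.1). Their values $(V_A,V_B)$ form the finite set

$$
\Sigma(A,B)=\{(0,V_B(E_{ii})):1\leqslant i\leqslant d\}\ \cup\ \bigcup_{j<k}\big\{\tfrac14(a_j-a_k)^2\big\}\times\mathcal C_{jk}.\tag{4.2}
$$

**Lemma 4.4.** *Each function (4.1) has four critical points $z$, all nondegenerate and in $\mathbb F$, and*

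$$
\mathcal C_{jk}\subset\tfrac14(D_j-D_k)^2+\mathbb F .\tag{4.3}
$$

*The field $\mathbb F$ is the algebraic closure of the field generated by the differences $\zeta-\zeta'$ with $\zeta,\zeta'\in\mathcal C_{jk}$, $j<k$.*

*Proof.* The critical points are the roots of a quartic over $\mathbb F$, which gives (4.3).

The image of the polynomial map $O\mapsto(b,\operatorname{Re}\Gamma_{jk},\operatorname{Im}\Gamma_{jk})$ has interior points, as one sees from matrices supported on three indices. Hence $b,p,q$ are algebraically independent.

Now treat $b,p,q$ as variables. At $p=q=0$ the critical points are $\theta=0,\pi,\pm\pi/2$, and they are nondegenerate. So the discriminant of the quartic is not identically zero, and the critical points of a generic pair are nondegenerate. For small $p,q$ the critical values are, up to a common constant,

$$
-b\pm p+O(p^2+q^2)\qquad\text{and}\qquad\pm q+O(p^2+q^2).
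$$

The critical values minus their mean thus serve as local coordinates for $(b,p,q)$. Their second, third and fourth power sums are therefore algebraically independent rational functions of $b,p,q$ over $\mathbb Q(\mathrm i)$. For a generic pair it follows that $b,p,q$, and so $|O_{jk}|^2$ and $\Gamma_{jk}$, are algebraic over the differences within $\mathcal C_{jk}$.

It remains to show that the $(d-1)^2$ polynomials

$$
|O_{jk}|^2\quad(1\leqslant j<k),\qquad\operatorname{Re}\Gamma_{jk}\quad(2\leqslant j<k)
$$

are algebraically independent, since $O$ is then algebraic over them. Take $O_{1j}=1$, and $O_{jk}=\varepsilon e^{\mathrm i\phi_{jk}}$ for $2\leqslant j<k$. Then $\operatorname{Re}\Gamma_{jk}$ equals $\varepsilon\cos\phi_{jk}$ plus $\varepsilon^3$ times a trigonometric polynomial. For small $\varepsilon$, the Jacobian with respect to the phases is not identically zero. ∎

**Lemma 4.5.** *Let $\rho_0$ be a base point.*

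*(i) Both $(\mathbb 1-\rho_0)(B-v)^2\rho_0$ and $\rho_0(B-v)^2(\mathbb 1-\rho_0)$ are nonzero.*

*(ii) For small $s$ there is a holomorphic family $\rho(s)$ of critical points of $V_A+sV_B$ with $\rho(0)=\rho_0$. For $\rho_0=E_{11}$, such a family exists for every complex matrix $B$ and is holomorphic in $(B,s)$. Its Taylor coefficients in $s$ are polynomials over $\mathbb Q(a)$ in the entries of $B$.*

*Proof.* (i) Let $\rho_0=\rho_{jk}(z)$, choose $l\notin\{j,k\}$, and put $m=\frac12(D_j+D_k)$. Then $z$ and $v-m$ lie in $\mathbb F$. Modulo $\mathbb F$, the $l$-th coordinate of $(B-v)^2(e_j+ze_k)$ is

$$
(D_l-m)(O_{lj}+zO_{lk})+\tfrac12(D_j-D_k)(O_{lj}-zO_{lk}).
$$

The numbers $1$, $D_l-m$ and $D_j-D_k$ are linearly independent over $\mathbb F$, and $O_{lj}\neq0$. So this coordinate is nonzero.

For $\rho_0=E_{ii}$ and $l\neq i$, the $l$-th coordinate of $(B-v)^2e_i$ is $(D_l-D_i)O_{li}+(O^2)_{li}\neq0$. The second matrix is treated by transposing.

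(ii) Write $\rho=\psi\phi^{\mathsf T}$. Near $E_{ii}$ set $\psi_i=1$ and use the coordinates $\psi_l,\phi_l$ for $l\neq i$. Then

$$
V_A=\sum_{l\neq i}(a_l-a_i)^2\psi_l\phi_l-\Big(\sum_{l\neq i}(a_l-a_i)\psi_l\phi_l\Big)^2 .
$$

The Hessian at the origin is invertible over $\mathbb Q(a)$. The implicit function theorem gives the family, and solving order by order in $s$ gives the claim about its coefficients.

Near $\rho_{jk}(z)$ set $\psi_j=1$. As coordinates take $z=\psi_k$ and the vector $\xi$ consisting of $\eta=u-\frac12(a_j+a_k)$ and of $\psi_l,\phi_l$ for $l\neq j,k$. Then

$$
V_A=\tfrac14(a_j-a_k)^2-\eta^2+\sum_{l\neq j,k}(a_l-a_j)(a_l-a_k)\psi_l\phi_l .
$$

This does not depend on $z$ and is nondegenerate in $\xi$. For $s\neq0$ the critical equations are

$$
\nabla_\xi(V_A+sV_B)=0,\qquad\partial_zV_B=0 .\tag{4.4}
$$

At $s=0$ and a base point, their Jacobian is block triangular, and it is invertible by Lemma 4.4. The implicit function theorem applies again. ∎

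### 4.3 The curve of optimal bounds

Most base points are far from any minimizing state, and some need not be Hermitian. We show that analytic continuation of $c_{A,B}$ reaches all of them, and that it reaches nothing else with a finite value at $s=0$. Since $\mathcal M$ is not compact, the second statement needs a compactness lemma.

**Lemma 4.6.** *Let $s_n\to0$ with $s_n\neq0$, and let $\rho_n$ be critical points of $V_A+s_nV_B$ with bounded values $c_n$. Then $(\rho_n)$ is bounded, and its limit points are base points.*

*Proof.* Suppose that $\|\rho_n\|\to\infty$. We drop the index $n$ and pass to subsequences freely. Put $t=sv$. By Lemma 2.2, $\rho$ commutes with

$$
G_1=A^2-2uA-2tB+sB^2,
$$

and the corresponding eigenvalue is $c-u^2-t^2/s$. Hence $|u^2+t^2/s|\leqslant C(1+|u|+|t|)$ for a constant $C$, which gives $t=o(1+|u|)$.

If $u\to\infty$, then $-G_1/2u\to A$. As $A$ has simple spectrum, the spectral projection $\rho$ stays bounded, a contradiction. So $u\to u_0$, $t\to0$, and $G_1\to G_0=A^2-2u_0A$. For the same reason, the limiting eigenvalue of $G_0$ cannot be simple. Let $e_j,e_k$ span its eigenspace.

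The limit $\hat\rho$ of $\rho/\|\rho\|$ has rank one and is supported on the $\{j,k\}$ block. Since $\operatorname{Tr}\hat\rho=\operatorname{Tr}(\hat\rho A)=0$, its diagonal vanishes. So $\hat\rho$ is a nonzero multiple of $E_{jk}$ or of $E_{kj}$. In particular $\operatorname{Tr}(\hat\rho B)\neq0$, which gives $v\to\infty$ and $s=o(t)$.

With $\varepsilon=|u-u_0|+|t|>0$ we may therefore write

$$
G_1=G_0-2\varepsilon\,(\hat uA+\hat tB+o(1)),\qquad(\hat u,\hat t)\neq(0,0).
$$

The $\{j,k\}$ block of $[G_0,\rho]$ is zero. Divide the same block of $[G_1,\rho]=0$ by $\varepsilon\|\rho\|$ and take the limit. We find that the $\{j,k\}$ block of $\hat uA+\hat tB$ commutes with $\hat\rho$. This block is then triangular with equal diagonal entries. Since $O_{jk}O_{kj}\neq0$ and $a_j\neq a_k$, we get $\hat t=\hat u=0$, a contradiction.

So $(\rho_n)$ is bounded. A limit point is critical for $V_A$, and the second equation in (4.4) shows that it is a base point. ∎

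**Proposition 4.7.** *For a generic pair there is an irreducible polynomial $R\in\mathbb C[s,c]$ such that $R(s,c_{A,B}(s))=0$ for all $s>0$. Moreover,*

$$
\Sigma(A,B)=\Big\{\lim_{s\to0}\Big(c_*(s),\frac{\mathrm dc_*}{\mathrm ds}(s)\Big)\Big\},\tag{4.5}
$$

*where $c_*$ runs over the Puiseux branches of $R(s,c)=0$ that are bounded at $s=0$.*

*Proof.* **Step 1: A connected manifold of critical points.** Keep $A$ fixed. Let $\mathcal M^\circ$ be the set of $\rho\in\mathcal M$ at which both

$$
g=(\mathbb 1-\rho)(A-u)^2\rho\qquad\text{and}\qquad g'=\rho(A-u)^2(\mathbb 1-\rho)
$$

are nonzero. It is the complement of a proper algebraic subset, hence connected. Let

$$
\mathcal X=\{(\tilde B,s,\rho)\in M_d(\mathbb C)\times\mathbb C^*\times\mathcal M^\circ:\ \rho\text{ is critical for }V_A+sV_{\tilde B}\}.
$$

Relative to $\rho$, the matrix $\tilde B$ is described by $v=\operatorname{Tr}(\rho\tilde B)$ and the blocks

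$$
\beta=(\mathbb 1-\rho)\tilde B\rho,\qquad\beta'=\rho\tilde B(\mathbb 1-\rho),\qquad B_1=(\mathbb 1-\rho)(\tilde B-v)(\mathbb 1-\rho).
$$

The critical equations read $sB_1\beta=-g$ and $s\beta'B_1=-g'$. They can be solved for $B_1$ exactly when $\beta\neq0$, $\beta'\neq0$ and $\beta'g=g'\beta$. In suitable bases they then prescribe one column and one row of $B_1$, leaving an affine space of dimension $(d-2)^2$.

The condition $\beta'g=g'\beta$ is one nontrivial linear equation for $(\beta,\beta')$. Thus $\mathcal X$ is an affine bundle over the complement of a proper analytic subset in a vector bundle over $\mathcal M^\circ\times\mathbb C^*$. It is a connected complex manifold of dimension

$$
(2d-2)+1+1+(2d-3)+(d-2)^2=d^2+1 .
$$

**Step 2: Points of $\mathcal X$.** At a critical point, $g$ and $g'$ are $-s$ times the corresponding blocks of $(B-v)^2$. By Lemma 4.5(i), each family of Lemma 4.5(ii) therefore lies in $\mathcal M^\circ$ for small $s\neq0$.

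Every Hermitian critical point with $s>0$ also lies in $\mathcal M^\circ$. Otherwise $g'=g^\dagger=0$, and the point is critical for both $V_A$ and $V_B$. It is then a base point that violates Lemma 4.5(i).

**Step 3: One polynomial annihilates all these critical values.** Let $\rho_1(B,s)$ be the family through $E_{11}$, and let $c_1(B,s)$ be its value. As a nondegenerate solution of a polynomial system, this family is algebraic over $\mathbb C(s)$. Let $R$ be the irreducible polynomial with $R(s,c_1(B,s))\equiv0$. We claim that

$$
R\big(s,V_A(\rho)+sV_B(\rho)\big)=0\qquad\text{whenever }(B,s,\rho)\in\mathcal X.\tag{4.6}
$$

Replace $B$ by $\hat B=\Lambda B\Lambda^{-1}+\lambda\mathbb 1$ and $\rho$ by $\Lambda\rho\Lambda^{-1}$, where $\Lambda=\operatorname{diag}(1,\lambda_2,\dots,\lambda_d)$. This changes neither $c_1$ nor the claim. Choose $\lambda,\lambda_2,\dots,\lambda_d$ algebraically independent over the coordinates of $(A,B)$. These $d$ numbers and the $d^2-d$ coordinates of $B$ are algebraic over the entries of $\hat B$. So the $d^2$ entries of $\hat B$ are algebraically independent over $\mathbb Q(a)$.

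By Lemma 4.5(ii), the condition $R(s,c_1(\hat B,s))\equiv0$ is a homogeneous linear system for the coefficients of $R$, defined over the field $\mathbb Q(a,\hat B)$. Hence $R$ is a complex linear combination of solutions of the form $\tilde R(\hat B,s,c)$, where $\tilde R$ is a polynomial over $\mathbb Q(a)$ in all its arguments.

For each such $\tilde R$, the Taylor coefficients in $s$ of $\tilde R(\tilde B,s,c_1(\tilde B,s))$ are polynomials in $\tilde B$ over $\mathbb Q(a)$. They vanish at $\hat B$, so they vanish identically.

By Step 2 and the dimension count, the points $(\tilde B,s,\rho_1(\tilde B,s))$, with $\tilde B$ near $\hat B$ and $s$ near a small nonzero value, fill an open subset of $\mathcal X$. The holomorphic function $\tilde R(\tilde B,s,V_A+sV_{\tilde B})$ vanishes there, and so on all of the connected manifold $\mathcal X$. This proves (4.6).

Lemma 2.2 and Step 2 now give $R(s,c_{A,B}(s))=0$ for all $s>0$.

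**Step 4: The branches at $s=0$.** Along a family of critical points, the value $c(s)$ satisfies $\mathrm dc/\mathrm ds=V_B(\rho(s))$. By (4.6) and Step 2, the value of each family in Lemma 4.5(ii) is a branch of $R=0$. This proves the inclusion "$\subseteq$" in (4.5).

Conversely, let $c_*$ be a bounded branch. Since $R$ is irreducible, $c_1\mapsto c_*$ defines a $\mathbb C(s)$-embedding of $\mathbb C(s,c_1)$ into the field of convergent Puiseux series. That field is algebraically closed, so the embedding extends to the entries of $\rho_1$. Their images form a Puiseux family of critical points with value $c_*$. By Lemma 4.6 this family tends to a base point. ∎

### 4.4 Recovering the pair

*Proof of Theorem 4.1.* Put both pairs in normal form, and let $R$ be the polynomial of Proposition 4.7 for $(A,B)$.

**Step 1: The second pair is generic.** Let $\mathbb L$ be the algebraic closure of the field generated by the coordinates of $(A',B')$. By the Tarski–Seidenberg theorem, the graph of $c_{A',B'}$ is described by sign conditions on finitely many real polynomials with coefficients in $\mathbb L$. The graph has empty interior, so some nonzero $R'\in\mathbb L[s,c]$ vanishes on it.

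The polynomials $R$ and $R'$ have infinitely many common zeros, so $R$ divides $R'$. After scaling, $R$ has coefficients in $\mathbb L$, and so do its Puiseux branches. By (4.5), $\Sigma(A,B)\subset\mathbb L^2$.

Now (4.2) shows that all $a_j$ lie in $\mathbb L$. Lemma 4.4 shows that $\mathbb F\subset\mathbb L$, and then (4.3) shows that all $D_j$ lie in $\mathbb L$. Thus $\mathbb L$ has transcendence degree $d^2-1$, which means that $(A',B')$ is generic.

**Step 2: The two spectra.** Proposition 4.7 now applies to both pairs. Their irreducible curves meet in infinitely many points and so coincide. Hence

$$
\Sigma(A',B')=\Sigma(A,B).
$$

By (4.2), $A$ and $A'$ have the same set of gaps. By Lemma A.1 their spectra agree up to sign. Changing the sign of $A'$ and its normal form if necessary, we may assume $A'=A$. The gaps are distinct and nonzero, so $\mathcal C'_{jk}=\mathcal C_{jk}$ for all $j<k$.

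Since $c_{B,A}(s)=s\,c_{A,B}(1/s)$, the same argument applies with the observables exchanged. It shows that the spectra of $B$ and $B'$ also agree up to sign.

**Step 3: The diagonal of $B$.** Write $B'=D'+O'$. By the last statement of Lemma 4.4, the two pairs have the same field $\mathbb F$. So $O'$ has entries in $\mathbb F$, and (4.3) gives

$$
(D'_j-D'_k)^2=(D_j-D_k)^2+\kappa_{jk},\qquad\kappa_{jk}\in\mathbb F .
$$

The three squared differences of any three numbers form a zero of the nondegenerate quadratic form

$$
\mathsf q(x)=x_1^2+x_2^2+x_3^2-2x_1x_2-2x_2x_3-2x_3x_1 .
$$

Fix three indices, and let $x$ and $\kappa$ be the corresponding triples of numbers $(D_j-D_k)^2$ and $\kappa_{jk}$. From $\mathsf q(x)=\mathsf q(x+\kappa)=0$ we get $2\mathsf q(x,\kappa)+\mathsf q(\kappa)=0$. The numbers $1,x_1,x_2,x_3$ are linearly independent over $\mathbb F$, so $\kappa=0$.

Thus $|D'_j-D'_k|=|D_j-D_k|$ for all $j,k$. Both matrices are traceless, so $D'=\pm D$. If necessary, replace $B'$ by $-B'$ and restore $O'_{1j}>0$ by a diagonal matrix of signs. Then $D'=D$.

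**Step 4: The principal minors.** By Step 2 there is a sign $\epsilon$ with

$$
\det(\lambda-D-O')=\det\big(\lambda-\epsilon(D+O)\big)\qquad\text{for all }\lambda .
$$

Both sides are polynomials in $\lambda,D_1,\dots,D_{d-1}$ over $\mathbb F$. By algebraic independence, the identity holds for *every* traceless diagonal matrix $D$.

The terms of top degree, evaluated at $D=\operatorname{diag}(2,-1,-1,0,\dots,0)$, give $\epsilon=1$. As $\lambda-D$ is an arbitrary diagonal matrix, $O$ and $O'$ have the same principal minors.

**Step 5: The phases.** The minors of order two give $|O'_{jk}|=|O_{jk}|$, and in particular $O'_{1j}=O_{1j}$. The minors of order three give

$$
\operatorname{Re}(O'_{jk}O'_{kl}O'_{lj})=\operatorname{Re}(O_{jk}O_{kl}O_{lj}).\tag{4.7}
$$

Taking $l=1$ shows that $\arg O'_{jk}=\epsilon_{jk}\arg O_{jk}$ for distinct $j,k\geqslant2$, with signs $\epsilon_{jk}=\epsilon_{kj}$.

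Suppose that the three signs on some triangle in $\{2,\dots,d\}$ are not all equal. After labelling its three phases suitably, (4.7) reads

$$
\cos(\phi_1+\phi_2+\phi_3)=\cos(\phi_1+\phi_2-\phi_3).
$$

This means $\sin(\phi_1+\phi_2)\sin\phi_3=0$, which is impossible for a generic pair.

Any two edges with a common vertex lie in a triangle, so all the signs agree. Hence $(A',B')$ equals $(A,B)$ or its complex conjugate. ∎

## 5 Concluding remarks

The two uniqueness theorems have different sources. For one observable, the high-order zero in (2.2) forces a trace inequality to be an equality, and the equality case reveals the real part of a Bargmann invariant. For a generic pair, the optimal bounds lie on one irreducible curve. Its branches at $s=0$ and $s=\infty$ record enough about each observable, in the eigenbasis of the other, to reconstruct both.

Three problems remain open.

- **Intermediate environments.** We have not decided whether the variance law determines every observable when $2\leqslant K<8(d-1)^3$. This range contains the Hilbert–Schmidt ensemble. We know no counterexample with $K\geqslant2$, and we do not claim that the cubic threshold is sharp.
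- **Explicit pairs.** Theorem 4.1 assumes algebraic independence, so it does not cover structured pairs such as two spin components. It would be useful to replace this assumption by finitely many explicit inequalities.
- **Stability.** The proof of Theorem 4.1 uses analytic continuation and gives no error estimate. How accurately can a pair be recovered from finitely many approximate values of $c_{A,B}$?

## Appendix A. Recovering a generic spectrum from its gaps

**Lemma A.1.** *Let $a,a'\in\mathbb R^d$ each have coordinate sum zero, and let $a_1,\dots,a_{d-1}$ be linearly independent over $\mathbb Q$. If the sets $\{|a_j-a_k|:j<k\}$ and $\{|a'_j-a'_k|:j<k\}$ coincide, then $a'$ is a permutation of $a$ or of $-a$.*

*Proof.* Every rational relation $\sum_jn_ja_j=0$ with $\sum_jn_j=0$ is trivial, and this property survives translation. In particular $a$ has $\binom d2$ distinct gaps, so the gaps of $a'$ are distinct too. Translate both sets to have minimum $0$. They then have the same maximum $L$.

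Let $x$ be an interior point of $a'$. The numbers $x$ and $L-x$ are gaps of $a$ with sum $L$. As there are no nontrivial relations, $x=a_j$ or $x=L-a_j$ for some interior point $a_j$. Different points $x$ use different indices $j$, because the gaps of $a'$ are distinct.

If both $a_j$ and $L-a_k$ occurred in $a'$, with $j\neq k$, then $|L-a_j-a_k|$ would be a gap of $a$. This would be a nontrivial relation. So all interior points of $a'$ are of the first kind, or all are of the second. ∎
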